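# Guaranteed reconstruction of sparse Legendre and Gegenbauer expansions on the sine grid

Claude

*Autonomous unpublished manuscript*

Potts and Tasche proposed to recover a sparse Gegenbauer expansion of low order from its values at the nodes $\sin\frac{k\pi}{2N-1}$ next to zero, by treating it as a trigonometric sum. We turn this approximation into a reconstruction theorem for every order $\alpha>0$. Assume that the expansion has at most $M$ even and $M$ odd terms, that its degree bound lies between $4M-1$ and a fixed proper fraction of $2N$, and that $M/N$ is below a constant depending on $\alpha$ and this fraction. Then $4M$ samples determine the expansion, and fewer do not. For normalized coefficients and sampling errors at most $\eta$, a deterministic algorithm recovers the coefficients from $(4+o(1))M$ samples with error at most $(CN/M)^{4M-1}\eta$. Its cost in exact arithmetic is polynomial in $M$ and $\log(1/\eta)$. With $4M+1$ samples the cost is quasi-polynomial in $M$. For small $\eta$, the error bound is optimal for these nodes up to the constant $C$.

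*Key words and phrases:* Legendre polynomials, Gegenbauer polynomials, sparse interpolation, Prony-like method, asymptotic formula, Bernstein inequality, defect correction.

AMS *Subject Classifications*: 65D05, 33C45, 41A17, 65Y20.

## 1 Introduction

This paper concerns the recovery of a sparse Legendre or Gegenbauer expansion from a few function values on a prescribed grid. Neither a separation of the degrees nor a sign condition on the coefficients is assumed.

Sparse Chebyshev expansions are trigonometric sums, so that Prony's method applies to them exactly [10]. For Legendre polynomials, exact Prony methods use derivatives at one point [8, 9] or integrals against special kernels [13]. Rauhut and Ward [12] recover an $M$-sparse Legendre expansion of degree below $N$ from $\mathcal O(M\log^4N)$ random function values. Their method is well conditioned, but its running time is at least linear in $N$. Hu, Iwen, and Kim [5, Theorem 3] reach the running time $\mathcal O(M^6\log^5N)$ when all degrees are at least of order $N/M$ and the coefficients have comparable size. The sublinear method of Gilbert, Gu, Ré, Rudra, and Wootters [3] for discrete Jacobi transforms is randomized and needs a separated support.

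The closest work is that of Potts and Tasche [11]. Their Theorems 2.4 and 4.2 compare a single weighted Gegenbauer polynomial of order $0<\alpha<1$ with a cosine. They then sample at $\mathcal O(M)$ nodes $\sin\frac{k\pi}{2N-1}$, separate the even and odd parts, neglect the remainder, and apply the method of [10]. These theorems bound the remainder of a sum only in terms of its coefficients. Because of cancellation, the samples may be much smaller than this bound. Hence the theorems imply neither that the samples determine the expansion nor that the computed degrees are correct.

We keep the grid and the parity splitting of [11]. For every $\alpha>0$, we bound the error of the cosine approximation of a whole sparse sum *relative to its samples* (Theorem 2.3). This has the following consequences for expansions with at most $M$ terms of each parity. They hold under the conditions (2.3) and (3.1), which require that $M/N$ is small and that the degree bound lies between $4M-1$ and a fixed proper fraction of $2N$.

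- The expansion is determined by $4M$ samples (Theorem 3.1), and this number is minimal.
- For $0\le D\le M$, it can be recovered from $4(M+D)+1$ noisy samples, with noise amplification at most $(CN/M)^{4M-1}$ (Theorem 3.6). The cost is polynomial for a suitable $D=o(M)$ and quasi-polynomial for $D=0$.
- For small noise, no method using these samples has a better worst-case amplification, apart from the value of $C$ (Example 4.2).

Our iteration is a defect correction in the sense of [14]. The idea of optimizing over a convex class of filters, instead of over unknown frequencies, is known from adaptive denoising, see [4].

Section 2 contains the relative error estimate. Uniqueness and the algorithm are treated in Section 3. The examples in Section 4 show which parts of the results cannot be improved.

## 2 Properties of Gegenbauer polynomials

Let $\alpha>0$ and $\gamma:=\alpha(\alpha-1)$. We use the normed Gegenbauer polynomials and their weighted versions

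$$L_n^{(\alpha)}:=\sqrt{\frac{(n+\alpha)\,n!\,\Gamma(2\alpha)}{\alpha\,\Gamma(n+2\alpha)}}\;C_n^{(\alpha)},\qquad u_n(t):=(\cos t)^\alpha L_n^{(\alpha)}(\sin t)\quad(|t|<\tfrac\pi2).$$

The $L_n^{(\alpha)}$ are orthonormal for the probability density proportional to $(1-x^2)^{\alpha-1/2}$. The Legendre case is $\alpha=\frac12$. By [15, Section 4.7], $u_n$ solves

$$v''(t)+(\nu^2-\gamma\tan^2t)\,v(t)=0\tag{2.1}$$

with $\nu=\nu_n:=\sqrt{n^2+2\alpha n+\alpha}$. From

$$C_{2j}^{(\alpha)}(0)=\frac{(-1)^j\Gamma(j+\alpha)}{\Gamma(\alpha)\,j!},\qquad \big(C_{2j+1}^{(\alpha)}\big)'(0)=\frac{2(-1)^j\Gamma(j+\alpha+1)}{\Gamma(\alpha)\,j!}$$

and Stirling's formula we obtain, with constants depending only on $\alpha$,

$$|u_n(0)|\asymp1\quad(n\text{ even}),\qquad |u_n'(0)|\asymp\nu_n\quad(n\text{ odd}).\tag{2.2}$$

Let $\varphi_0(t,\nu)$ be the even solution of (2.1) with value $1$ at $t=0$, and let $\varphi_1(t,\nu)$ be the odd solution with derivative $1$ there. Both are entire functions of $\nu^2$.

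Throughout, $\theta\in(0,1)$ and $K,N\in\mathbb N$ satisfy

$$1000\,\sqrt{1+\alpha}\;K\le(1-\theta)\,N.\tag{2.3}$$

We put

$$h:=\frac{\pi}{2N-1},\qquad\delta:=\frac{1-\theta}4,\qquad r_j:=\theta+j\delta\quad(j=1,2,3),\qquad R:=\frac{10Kh}{\delta}.$$

Since $N\ge1000$, we have $h\le1.6/N$. Hence

$$R\le\tfrac1{15},\qquad|\gamma|R^4\le15^{-4},\qquad Kh\le\tfrac{R}{40}.\tag{2.4}$$

The first lemma is a standard Liouville–Green estimate, cf. [6, Chapter 6].

**Lemma 2.1** *For each $\nu\in\mathbb C$ with $|\nu|\ge1/h$, equation (2.1) has a solution $v(t)=\mathrm e^{\mathrm i\nu t}G(t)$, holomorphic for complex $|t|<\frac\pi2$, such that*

$$|G(t)-1|\le\varepsilon_0:=10\,|\gamma|R^3h\qquad(|t|\le R).$$

*Proof.* Let $t_0$ maximize $\operatorname{Im}(\nu t)$ on $|t|\le R$. Choose the solution with $G(t_0)=1$ and $G'(t_0)=0$. Variation of constants gives

$$G(t)=1+\int_{t_0}^t\frac{1-\mathrm e^{-2\mathrm i\nu(t-\tau)}}{2\mathrm i\nu}\,\gamma\tan^2\tau\;G(\tau)\,\mathrm d\tau .$$

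On the segment from $t_0$ to $t$ we have $|\mathrm e^{-2\mathrm i\nu(t-\tau)}|\le1$ and $|\tan\tau|^2\le\tan^2R\le\frac52R^2$. The segment has length at most $2R$. Gronwall's inequality yields $|G(t)-1|\le\exp(5|\gamma|R^3h)-1\le\varepsilon_0$. ■

Since $v(-t)$ solves (2.1) too, we have

$$\varphi_0(t,\nu)=\frac{v(t)+v(-t)}{2\kappa_0},\qquad\nu\,\varphi_1(t,\nu)=\frac{v(t)-v(-t)}{2\mathrm i\,\kappa_1}\tag{2.5}$$

with $\kappa_0:=G(0)$ and $\kappa_1:=G(0)+G'(0)/(\mathrm i\nu)$. By Cauchy's estimate and (2.4), $|\kappa_s-1|\le2\varepsilon_0\le\frac12$ for $s=0,1$.

Now we substitute $\xi=\sin^2\frac\omega2$, where $\omega=2\arcsin\sqrt\xi$. Let $\mathcal H$ be the space of functions holomorphic in $|\xi|<1$, and let $\mathcal P_K$ be the space of polynomials of degree *less than* $K$. Both $\omega^2$ and $\omega/\sin\omega$ belong to $\mathcal H$. For a fixed parity $s\in\{0,1\}$ and $k=0,\dots,K-1$, define

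$$\begin{aligned}
s=0:&\quad e_k(\xi):=\cos k\omega,&&\Phi_k(\xi):=\varphi_0\big(kh,\tfrac\omega h\big),\\
s=1:&\quad e_k(\xi):=\frac{\sin(k+1)\omega}{\sin\omega},&&\Phi_k(\xi):=\frac{\omega}{h\sin\omega}\,\varphi_1\big((k+1)h,\tfrac\omega h\big).
\end{aligned}$$

The $e_k$ are Chebyshev polynomials of the first or second kind in $1-2\xi$, so they form a basis of $\mathcal P_K$. Let $\mathcal A:\mathcal P_K\to\mathcal H$ be the linear map with $\mathcal Ae_k=\Phi_k$. The cosine approximation amounts to replacing $\mathcal A$ by the identity.

Let $\mathbb S$ be the circle $|\xi|=r_3=1-\delta$. For a continuous function $W$ without zeros on $\mathbb S$, let $\|F\|_W$ be the $L^2$ norm of $FW$ with respect to the normalized arc length of $\mathbb S$. For a linear functional $\mu$, defined at least on $\mathcal P_K$, put

$$\|\mu\|_W^*:=\max\{|\mu(p)|:\ p\in\mathcal P_K,\ \|p\|_W\le1\}.$$

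We say that a polynomial $\Pi$ *annihilates* a functional $\mu$ on $\mathcal H$ if $\mu(\Pi F)=0$ for all $F\in\mathcal H$.

The first estimate of the next lemma goes back to Bernstein, and its proof is classical, see [1].

**Lemma 2.2** *Let $\Pi$ have degree $K$ and all its zeros in $|\xi|\le r_2$. For a polynomial $p$ of degree at most $K$, put $[p]:=\max_{\mathbb S}|p/\Pi|$. Then*

$$[p']\le\frac K\delta\,[p],\qquad[p]\le8\sqrt{\frac K\delta}\;\|p\|_{1/\Pi}.$$

*Proof.* Let $|z|>[p]$. By Rouché's theorem, $z\Pi-p$ has $K$ zeros inside $\mathbb S$, and these are all its zeros. By the Gauss–Lucas theorem, $z\Pi'-p'$ and $\Pi'$ have no zeros on $\mathbb S$. Thus $|p'|\le[p]\,|\Pi'|\le[p]\,\frac K\delta|\Pi|$ on $\mathbb S$.

It follows that $|(p/\Pi)'|\le\frac{2K}\delta[p]$ on $\mathbb S$. Hence $|p/\Pi|\ge\frac12[p]$ on an arc of length $\frac{\delta}{2K}$, and $\|p\|_{1/\Pi}^2\ge\frac{\delta}{16\pi K}[p]^2$. ■

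**Theorem 2.3** *Assume (2.3). Let $\Pi$ have degree $K$ and all its zeros in $|\xi|\le r_2$. Put*

$$\varepsilon:=\frac{256\,|\gamma|R^4}{\sqrt K}\le\frac1{180}.$$

*Then for both parities*

$$\|\mathcal Ap-p\|_{1/\Pi}\le\varepsilon\,\|p\|_{1/\Pi}\qquad(p\in\mathcal P_K).\tag{2.6}$$

*Further, every functional $\mu$ annihilated by $\Pi$ satisfies*

$$\|\mu\mathcal A-\mu\|_{1/\Pi}^*\le\varepsilon\,\|\mu\|_{1/\Pi}^*.\tag{2.7}$$

*Proof.* 1. Every trigonometric polynomial $P$ of degree at most $K$ has a unique representation $P(\omega)=p_0(\xi)+p_1(\xi)\sin\omega$ with $\deg p_0\le K$ and $\deg p_1<K$. Put $[P]:=\max\{[p_0],[p_1]\}$. Since

$$P'(\omega)=(1-2\xi)\,p_1+2\xi(1-\xi)\,p_1'+\tfrac12\,p_0'\,\sin\omega,$$

Lemma 2.2 gives $[P']\le(3+\frac{4K}\delta)[P]\le\frac{5K}\delta[P]$. On $\mathbb S$ we have $\sqrt\delta\le|\sin\omega|\le3$, because $\sin^2\omega=4\xi(1-\xi)$. Therefore

$$h^l\,|P^{(l)}(\omega)|\le4\,(R/2)^l\,[P]\,|\Pi(\xi)|\qquad(\xi\in\mathbb S,\ l\in\mathbb N_0).\tag{2.8}$$

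2. Let $p\in\mathcal P_K$ and

$$P(\omega):=(\sin\omega)^sp(\xi)=\sum_{|k|\le K}b_k\,\mathrm e^{\mathrm ik\omega},$$

so that $[P]=[p]$. Fix $\xi\in\mathbb S$. Then $|\omega|\ge1$, since $\sinh^2\frac12<\frac34\le|\xi|$. We apply Lemma 2.1 with $\nu=\omega/h$ and write $G(t)=\sum_lG_lt^l$. By (2.5) and linearity in $p$,

$$\kappa_s\,(\sin\omega)^s\,(\mathcal Ap)(\xi)=\sum_{|k|\le K}b_k\,\mathrm e^{\mathrm ik\omega}G(kh)=\sum_{l=0}^\infty G_l\,(-\mathrm ih)^lP^{(l)}(\omega).$$

Cauchy's estimates give $|G_0-1|\le\varepsilon_0$ and $|G_l|\le\varepsilon_0R^{-l}$ for $l\ge1$. By (2.8), the last series differs from $P(\omega)$ by at most $8\varepsilon_0[p]|\Pi(\xi)|$. The same bound holds for $|(\kappa_s-1)P(\omega)|$. Dividing by $\kappa_s(\sin\omega)^s$ and using Lemma 2.2, we find

$$\Big|\frac{(\mathcal Ap)(\xi)-p(\xi)}{\Pi(\xi)}\Big|\le\frac{32\,\varepsilon_0}{\sqrt\delta}\,[p]\le\frac{256\,\varepsilon_0\sqrt K}{\delta}\,\|p\|_{1/\Pi}=\varepsilon\,\|p\|_{1/\Pi}.$$

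This proves (2.6).

3. By Hermite interpolation, $\mathcal Ap-p=q+\Pi F$ with $q\in\mathcal P_K$ and $F\in\mathcal H$. The Laurent series of $q/\Pi$ on $\mathbb S$ contains only negative powers, so $q/\Pi$ is orthogonal to $F$. Thus

$$\|q\|_{1/\Pi}\le\|\mathcal Ap-p\|_{1/\Pi}\le\varepsilon\|p\|_{1/\Pi}.$$

Since $\mu(\mathcal Ap-p)=\mu(q)$, we obtain (2.7). ■

**Remark 2.4** Let $\mu$ be a combination of at most $K$ point evaluations at nodes $\sin^2\frac{\nu_nh}2\le\theta$, where $\nu_nh<\pi$ and $n$ has parity $s$. Then the $\mu(\Phi_k)$ are the samples of a weighted Gegenbauer sum, and the $\mu(e_k)$ are the samples of the associated trigonometric sum. For fixed $\alpha$ and $\theta$, estimate (2.7) says that their relative difference is $\mathcal O(K^{7/2}N^{-4})$, however much cancellation occurs. The norm depends on the degrees, but not on the coefficients. □

## 3 Prony-like method

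Let $M,d\in\mathbb N$ satisfy

$$d\ge4M-1,\qquad\nu_d\,h\le2\arcsin\sqrt\theta.\tag{3.1}$$

For instance, if $\alpha=\theta=\frac12$, then the second condition holds for $d\le N-2$. The nodes $\xi_n:=\sin^2\frac{\nu_nh}2$ satisfy $0<\xi_0<\dots<\xi_d\le\theta$. We denote by $\mathcal S_{M,d}$ the set of all expansions

$$H=\sum_{n=0}^dc_nL_n^{(\alpha)}\qquad(c_n\in\mathbb C)$$

with at most $M$ nonzero coefficients of even index and at most $M$ of odd index.

For $s\in\{0,1\}$ and $k=0,\dots,K-1$, we form

$$f_k:=\tfrac12\big(\cos(k+s)h\big)^\alpha\Big(H\big(\sin(k+s)h\big)+(-1)^sH\big(-\sin(k+s)h\big)\Big).\tag{3.2}$$

Put $\lambda_n:=u_n(0)$ for even $n$ and $\lambda_n:=u_n'(0)\sin(\nu_nh)/\nu_n$ for odd $n$. These numbers are nonzero for $n\le d$. By the definition of $\Phi_k$,

$$f_k=\mu_*(\Phi_k),\qquad\text{where}\quad\mu_*(F):=\sum_{n\equiv s\ (2)}a_nF(\xi_n),\quad a_n:=\lambda_nc_n.\tag{3.3}$$

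### 3.1 Uniqueness

**Theorem 3.1** *Let $\alpha>0$. Assume (3.1) and (2.3) with $K=2M$. Then each $H\in\mathcal S_{M,d}$ is uniquely determined within $\mathcal S_{M,d}$ by the $4M$ values*

$$H\Big(\sin\frac{k\pi}{2N-1}\Big)\qquad(k=1-2M,\dots,2M).$$

*Proof.* Consider the difference of two expansions with the same values. It has at most $K$ terms of each parity, and (3.3) applies to it.

For $s=0$, all $f_k$ vanish, so that $\mu_*\mathcal A=0$. The functional $\mu_*$ is annihilated by a polynomial of degree $K$ with zeros in $[0,\theta]$. By (2.7), $\mu_*$ vanishes on $\mathcal P_K$. Testing with Lagrange polynomials shows that all even coefficients are zero.

Hence the difference is odd. It vanishes at $\sin kh$ for $k=1,\dots,K$, so all $f_k$ vanish for $s=1$ too. The same argument completes the proof. ■

### 3.2 Weights

The norm in (2.7) depends on the unknown degrees. For a computation we need a short list of substitutes.

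From now on, $D$ is an integer with $0\le D\le M$, and

$$m:=M+D,\qquad K:=2m.$$

The symbols $C,C_0,C_1,\dots$ and the $\mathcal O$-constants depend only on $\alpha$ and $\theta$. The value of $C$ may change from line to line.

We often use the following observation. Let $C^{-M}\le|W|\le C^M$ on $\mathbb S$. Then on $\mathcal P_K$ the norm $\|\cdot\|_W$ and the $\ell_1$ norms of the coefficients in the bases $(\xi^k)$ and $(e_k)$ are equivalent up to factors $C^M$. This follows from Parseval's identity, since $K\le4M$ and both basis changes have entries bounded by $C^M$. It applies in particular to $W=1/\Pi$ for a monic $\Pi$ as in Theorem 2.3.

A *weight* is a finite sum $V(\xi)=\xi^{-m}(1+v_1\xi^{-1}+v_2\xi^{-2}+\cdots)$. For a monic polynomial $B$ of degree $m$, we write $BV-1=\sum_{l\ge1}w_l\xi^{-l}$ and put

$$\Delta_V(B):=\Big(\sum_{l\ge1}l^2\,|w_l|^2\,r_2^{-2l}\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality,

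$$\Delta_V(B)\le\tfrac13\quad\Longrightarrow\quad\tfrac12\le|B(\xi)V(\xi)|\le\tfrac32\quad(|\xi|\ge r_2).\tag{3.4}$$

In this case all zeros of $B$ lie in $|\xi|<r_2$.

**Lemma 3.2** *There is a list $\mathcal V$ of at most*

$$Z:=\exp\Big(C\log^2\Big(2+\frac{M\xi_d}{D+1}\Big)\Big)\tag{3.5}$$

*weights with the following properties. Each $V\in\mathcal V$ can be computed with a number of operations polynomial in $M$, and $C^{-M}\le|V|\le C^M$ on $\mathbb S$. Every monic polynomial $\Pi_*$ of degree $M$ with zeros in $[0,\xi_d]$ has a monic multiple $B_*$ of degree $m$ such that $\Delta_V(B_*)\le\frac16$ for some $V\in\mathcal V$.*

*Proof.* 1. For $|\xi|\ge r_1$ we have

$$\xi^{-M}\Pi_*(\xi)=\exp\Big(-\sum_{l\ge1}\sigma_l\,\xi^{-l}\Big),\qquad0\le\sigma_l\le M\xi_d\,\theta^{l-1},$$

where $l\sigma_l$ is the $l$th power sum of the zeros. Let $c=c(\theta)\in(0,1)$ be a small constant to be fixed below. Put $X:=c\,(D+1)$ and $\Lambda:=2+M\xi_d/(D+1)$. Choose a positive integer $k=\mathcal O(\log\Lambda)$ with

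$$\sum_{l>k}M\xi_d\,\theta^{l-1}r_1^{-l}\le X/2.$$

Consider all sums $S=\sum_{l=1}^ks_l\xi^{-l}$ in which $s_l\in[0,M\xi_d\theta^{l-1}]$ is an integer multiple of $Xr_1^l/(2k)$. There are at most $(Ck\Lambda)^k\le Z$ of them. One of them differs from $\sum_l\sigma_l\xi^{-l}$ by at most $X$ on $|\xi|\ge r_1$.

All these sums satisfy $|S|\le CM$ on $|\xi|\ge r_1$. Hence, for a suitable $J=\mathcal O(M)$, the sum $E:=\sum_{j\le J}S^j/j!$ satisfies $|E\mathrm e^{-S}-1|\le c/2$ there. Let $\mathcal V$ consist of the weights $\xi^{-m}E$. The assertions on their cost and size follow.

2. For the approximating sum $S$, we have $F:=\xi^{-M}\Pi_*E=\mathrm e^g$, where $g(\infty)=0$ and $|g|\le X+c\le2X$ on $|\xi|\ge r_1$. By Cauchy's estimates,

$$1/F=1+\sum_{l\ge1}b_l\,\xi^{-l},\qquad|b_l|\le2X\mathrm e^{2X}r_1^l.$$

We set $B_*:=\Pi_*\cdot(\xi^D+b_1\xi^{D-1}+\dots+b_D)$. Then $B_*V-1=-F\sum_{l>D}b_l\xi^{-l}$.

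Let $r:=(r_1+r_2)/2$ and $q:=r_1/r<1$. If $\mathrm e^{4c}\le q^{-1/2}$, then on $|\xi|=r$

$$|B_*V-1|\le\frac{2X\mathrm e^{4X}q^{D+1}}{1-q}\le\frac{2c\,(D+1)\,q^{(D+1)/2}}{1-q}\le C'c,$$

where $C'$ depends only on $\theta$ and not on $c$. Hence

$$\Delta_V(B_*)\le C'c\,\Big(\sum_{l\ge1}l^2(r/r_2)^{2l}\Big)^{1/2},$$

which is at most $\frac16$ for sufficiently small $c$. ■

### 3.3 Correction of the sampled data

Let $H\in\mathcal S_{M,d}$ be scaled so that $\sum_n|c_n|\le1$. Assume that the values $H(\sin kh)$, $|k|\le K$, are known with errors at most $\eta\in(0,\frac12]$. We fix a parity $s$ and denote by $\tilde f_k$ the numbers (3.2) formed from these data. Let $y$ be the functional on $\mathcal P_K$ with $y(e_k)=\tilde f_k$. By (2.2) and (3.1),

$$h/C\le|\lambda_n|\le C\quad(n\le d),\qquad\sum_n|a_n|\le C.\tag{3.6}$$

For the analysis, choose a set $I_*\subset\{0,\dots,d\}$ of exactly $M$ degrees of parity $s$ which contains all active degrees of this parity. Then $\Pi_*:=\prod_{n\in I_*}(\xi-\xi_n)$ annihilates $\mu_*$.

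First we replace the functions $\Phi_k$ by polynomials.

**Lemma 3.3** *With a number of operations polynomial in $M+\log\frac1\eta$, one can compute polynomials $\hat\Phi_k$ of degree $\mathcal O(M+\log\frac1\eta)$ such that*

$$|\tilde f_k-\mu_*(\hat\Phi_k)|\le C\eta\qquad(k=0,\dots,K-1),$$

*and such that the map $\hat{\mathcal A}:e_k\mapsto\hat\Phi_k$ satisfies (2.6) and (2.7), for all $\Pi$ admitted there, with $\frac1{90}$ in place of $\varepsilon$.*

*Proof.* On $|\xi|=1-\frac\delta2$ we have $1\le|\omega|\le\pi$ and $|\sin\omega|\ge\sqrt\delta$. For $\nu=\omega/h$ and $|t|\le R$, formula (2.5) bounds $|\varphi_0|$ and $|\nu\varphi_1|$ by $4\mathrm e^{\pi R/h}\le C^M$. Since $Kh\le R/2$, truncating their Taylor series in $t$ at degree $J$ changes $\Phi_k$ by at most $C^M2^{-J}$ on this circle, and hence inside it. Truncating the result at degree $J$ in $\xi$ causes a further error of at most $C^M\big(\frac{1-\delta}{1-\delta/2}\big)^J$ on $|\xi|\le r_3$.

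Thus for any constant $C_0\ge 1$, some $J=\mathcal O(M+\log\frac1\eta)$ gives

$$|\hat\Phi_k-\Phi_k|\le C_0^{-M}\eta\qquad(|\xi|\le r_3).$$

The first estimate now follows from (3.3) and (3.6). For large $C_0$, norm equivalence yields $\|\hat{\mathcal A}p-\mathcal Ap\|_{1/\Pi}\le\frac1{180}\|p\|_{1/\Pi}$. This gives (2.6), and (2.7) follows from it as before.

The Taylor coefficients in $t$ are polynomials in $\nu^2$ and are obtained recursively from (2.1). The series of $\omega^2$ and $\omega/\sin\omega$ in $\xi$ are explicit. Hence only arithmetic with power series of length $\mathcal O(J)$ is required. ■

By Lemma 3.3 and norm equivalence, there is a constant $C_1$ such that for all $V\in\mathcal V$

$$\|\mu_*\|_{V^2}^*\le C_1^M,\qquad\|y-\mu_*\hat{\mathcal A}\|_{V^2}^*\le C_1^M\eta.\tag{3.7}$$

We put $\beta_j:=C_1^M(2^{-j}+10\eta)$ and $\tau_j:=\beta_j/10+C_1^M\eta$, so that $5\tau_j=\beta_{j+1}$.

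For a weight $V\in\mathcal V$, the *correction iteration* starts with $\mu_0:=0$. For $j=0,\dots,\lceil\log_2\frac1\eta\rceil-1$ it performs the following steps.

(a) Form the functional $y_j:=y-\mu_j\hat{\mathcal A}+\mu_j$ on $\mathcal P_K$.

(b) Determine the monic polynomial $B=B_{j+1}$ of degree $m$ which minimizes

$$\max_{0\ne q\in\mathcal P_m}\frac{|y_j(Bq)|^2}{\|q\|_V^2}+36\,\tau_j^2\,\Delta_V(B)^2.\tag{3.8}$$

If $\Delta_V(B_{j+1})>\frac13$, discard $V$.

(c) On $\mathcal P_K$, let $\mu_{j+1}$ vanish on $B_{j+1}\mathcal P_m$ and agree with $y_j$ on the orthogonal complement of this subspace with respect to $\|\cdot\|_{V^2}$. Extend it to $\mathcal H$ by $\mu_{j+1}(F):=\mu_{j+1}(F\bmod B_{j+1})$.

The extension is consistent, since $\mathcal P_K=\mathcal P_m\oplus B_{j+1}\mathcal P_m$. It is annihilated by $B_{j+1}$. The maximum in (3.8) equals $\sum_i|y_j(Bq_i)|^2$ for a $\|\cdot\|_V$-orthonormal basis $(q_i)$ of $\mathcal P_m$. So (b) and (c) are linear least squares problems. All inner products are finite sums, and (a) needs only polynomial division.

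**Lemma 3.4** *At least one weight is not discarded. Among the final functionals of the remaining weights, let $\mu$ minimize the residual $\max_k|\mu(\hat\Phi_k)-\tilde f_k|$. Then, with a constant $C_2$,*

$$|\mu(\xi^l)-\mu_*(\xi^l)|\le\eta_1:=C_2^M\eta\qquad(l=0,\dots,K-1).\tag{3.9}$$

*Proof.* 1. Take $V$ and $B_*$ from Lemma 3.2. We show by induction that $V$ is not discarded and that $\|\mu_j-\mu_*\|_{V^2}^*\le\beta_j$. For $j=0$ this follows from (3.7), and we set $B_0:=B_*$.

The polynomial $\Pi:=B_*B_j$ has degree $K$ and annihilates $\mu_*-\mu_j$. By (3.4), its zeros lie in $|\xi|<r_2$, and $\frac14\le|\Pi V^2|\le\frac94$ on $\mathbb S$. Passing from $1/\Pi$ to $V^2$ in (2.7) therefore costs a factor $9$:

$$\|(\mu_*-\mu_j)\hat{\mathcal A}-(\mu_*-\mu_j)\|_{V^2}^*\le\tfrac9{90}\,\beta_j.\tag{3.10}$$

Together with (3.7), this gives $\|y_j-\mu_*\|_{V^2}^*\le\tau_j$.

2. For $q\in\mathcal P_m$ we have $\mu_*(B_*q)=0$, so $|y_j(B_*q)|\le\frac32\tau_j\|q\|_V$. Thus (3.8) is at most $(\frac94+1)\tau_j^2\le4\tau_j^2$ at $B=B_*$. The minimizer consequently satisfies $\Delta_V(B_{j+1})\le\frac13$ and, by (3.4),

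$$|y_j(B_{j+1}q)|\le2\tau_j\|q\|_V\le4\tau_j\|B_{j+1}q\|_{V^2}\qquad(q\in\mathcal P_m).$$

By (c), this means $\|\mu_{j+1}-y_j\|_{V^2}^*\le4\tau_j$. Hence $\|\mu_{j+1}-\mu_*\|_{V^2}^*\le5\tau_j=\beta_{j+1}$, and the induction is complete.

3. At the end of the iteration, $\beta_j\le11\,C_1^M\eta$. By (3.7), (3.10), and norm equivalence, the residual for this weight is at most $C^M\eta$. The same is then true for the selected functional $\mu$.

This $\mu$ is annihilated by a monic polynomial $B$ of degree $m$ with zeros in $|\xi|<r_2$. Applying (2.7) to $\mu-\mu_*$ with $\Pi=BB_*$, we obtain

$$\|\mu-\mu_*\|_{1/\Pi}^*\le2\,\|(\mu-\mu_*)\hat{\mathcal A}\|_{1/\Pi}^*\le C^M\eta.$$

Norm equivalence gives (3.9). ■

### 3.4 Sparse Gegenbauer interpolation

By (3.9), we know the ordinary moments $\sum_na_n\xi_n^l$ up to a multiple of the noise. The error of the cosine approximation has been removed, and a regularized Prony step remains. We write $|p|_1$ and $|p|_2$ for the $\ell_1$ and $\ell_2$ norms of the monomial coefficients of $p$.

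**Algorithm 3.5** (Sparse Gegenbauer interpolation with correction)

Input: $M,D,d,N,\eta$, and the values $H(\sin\frac{k\pi}{2N-1})$, $|k|\le K=2(M+D)$, with errors at most $\eta$.

For $s=0$ and $s=1$, carry out the following steps.

1. Form the data $\tilde f_k$, the list $\mathcal V$, and the polynomials $\hat\Phi_k$.
2. Run the correction iteration for all $V\in\mathcal V$ and select $\mu$ as in Lemma 3.4.
3. Compute the monic polynomial $p$ of degree $M$ minimizing $\sum_{i=0}^{M-1}|\mu(\xi^ip)|^2+\eta_1^2|p|_2^2$. Compute $z_1,\dots,z_M$ such that $\hat p:=\prod_i(\xi-z_i)$ satisfies $|\hat p-p|_1\le\eta$.
4. For $i=1,\dots,M$, choose a degree $n_i\le d$ of parity $s$, different from $n_1,\dots,n_{i-1}$, which minimizes $|\xi_{n_i}-z_i|$. Put $I:=\{n_1,\dots,n_M\}$.
5. Let $\ell_k$ $(k\in I)$ be the Lagrange polynomials of the nodes $\xi_k$ $(k\in I)$. Put $\tilde c_k:=\mu(\ell_k)/\lambda_k$ for $k\in I$. All other coefficients of parity $s$ are zero.

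Output: the selected degrees and their coefficients $\tilde c_n$.

We work in exact arithmetic. An arithmetic operation, a comparison, a rounding, and an evaluation of an elementary function or of the gamma function each count as one operation.

**Theorem 3.6** *Let $\alpha>0$, $\theta\in(0,1)$, $0\le D\le M$, and $0<\eta\le\frac12$. Assume (3.1) and (2.3) with $K=2(M+D)$. Let $H\in\mathcal S_{M,d}$ with $\sum_n|c_n|\le1$. From $4(M+D)+1$ samples with arbitrary errors at most $\eta$, Algorithm 3.5 computes an expansion in $\mathcal S_{M,d}$ with*

$$\sum_{n=0}^d|\tilde c_n-c_n|\le\Big(\frac{CN}{M}\Big)^{4M-1}\eta.\tag{3.11}$$

*It needs at most $CZ\,(M+\log\frac1\eta)^{b}$ operations. Here $Z$ is given by (3.5), $b$ is an absolute constant, and $C$ depends only on $\alpha$ and $\theta$.*

*Proof.* 1. We have $\mathrm d\xi/\mathrm d(\omega^2)=\sin\omega/(4\omega)\ge1/C$ for $0<\omega\le2\arcsin\sqrt\theta$. Hence

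$$|\xi_n-\xi_{n'}|\ge h^2|\nu_n^2-\nu_{n'}^2|/C\ge h^2(n-n')^2/C.$$

Let $n'$ run through $j$ distinct degrees different from $n$ and of the same parity, where $j\in\{M-1,M\}$. Then $\prod|n-n'|\ge j!$, and so

$$\prod_{n'}|\xi_n-\xi_{n'}|\ge C^{-M}(Mh)^{2j}.\tag{3.12}$$

2. We compare $p$ with $\Pi_*$. Since $|\Pi_*|_1\le2^M$, estimate (3.9) shows that the minimum in step 3 of the algorithm is at most $(M+1)4^M\eta_1^2$. Thus $|p|_1\le C^M$ and $|\mu(\xi^ip)|\le C^M\eta$ for $i<M$. By (3.9) and (3.6),

$$|\mu_*(\xi^i\hat p)|\le C^M\eta\qquad(i=0,\dots,M-1).$$

Testing with $\Pi_*/(\xi-\xi_n)$ gives $|a_n\,\hat p(\xi_n)\,\Pi_*'(\xi_n)|\le C^M\eta$ for all $n\in I_*$.

3. Let $n\in I_*\setminus I$. This degree was available at every choice in step 4 of the algorithm. Hence $|\xi_n-\xi_{n_i}|\le2|\xi_n-z_i|$ for all $i$. With $\Pi_I:=\prod_{k\in I}(\xi-\xi_k)$, we conclude that

$$|a_n\,\Pi_I(\xi_n)\,\Pi_*'(\xi_n)|\le C^M\eta.\tag{3.13}$$

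By (3.12), each omitted term therefore satisfies $|a_n|\le C^M(Mh)^{2-4M}\eta$.

For $k\in I$ we have

$$\mu(\ell_k)-a_k=(\mu-\mu_*)(\ell_k)+\sum_{n\in I_*\setminus I}\frac{a_n\,\Pi_I(\xi_n)}{(\xi_n-\xi_k)\,\Pi_I'(\xi_k)}.$$

The first term has modulus at most $2^M\eta_1/|\Pi_I'(\xi_k)|$. Up to sign, each denominator in the sum is a product (3.12) at $\xi_k$ with $j=M$. By (3.12), (3.13), and $Mh\le1$, it follows that

$$|\mu(\ell_k)-a_k|\le C^M(Mh)^{2-4M}\eta.$$

We divide by $|\lambda_n|\ge h/C$ and sum over the at most $4M$ indices involved for the two parities. This proves (3.11).

4. For each weight, the correction iteration has $\mathcal O(\log\frac1\eta)$ steps, each consisting of linear algebra of polynomial size.

By [7], a polynomial of degree $M$ with zeros in the unit disc can be split into linear factors, up to a relative coefficient error $2^{-L}$, with a number of operations polynomial in $M$ and $L$. The zeros of $p$ are bounded by $C^M$. After rescaling, $L=\mathcal O(M^2+\log\frac1\eta)$ suffices for step 3.

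Finally, $n\mapsto\xi_n$ is increasing and has an elementary inverse. So each choice in step 4 needs only $\mathcal O(M)$ candidates next to $\operatorname{Re}z_i$. ■

**Remark 3.7** Under the assumptions of Theorem 3.6, formula (3.5) gives the following trade-off.

| $D$ | number of samples | factor $Z$ |
|---|---|---|
| $\lfloor\sigma M\rfloor$ with fixed $\sigma\in(0,1]$ | at most $4(1+\sigma)M+1$ | bounded |
| $\lfloor M\mathrm e^{-\sqrt{\log M}}\rfloor$ | $(4+o(1))M$ | polynomial in $M$ |
| $0$ | $4M+1$ | $\exp(\mathcal O(\log^2(2M)))$ |
| $0$, if $d\le N/\sqrt M$ | $4M+1$ | bounded |

Suppose that all nonzero coefficients have modulus at least $c_{\min}$, and that the right-hand side of (3.11) is below $c_{\min}/2$. Then the active degrees are exactly those with $|\tilde c_n|>c_{\min}/2$. For exact samples, $\eta$ may be chosen freely. Given $c_{\min}$, the degrees are then found at a cost of $Z$ times a polynomial in $M$, $\log N$, and $\log(1/c_{\min})$. □

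## 4 Examples

The following examples mark the limits of Theorems 3.1 and 3.6.

**Example 4.1** The number $4M$ in Theorem 3.1 is minimal for every choice of nodes. Given $4M-1$ nodes, there is a nonzero polynomial of degree $4M-1\le d$ which vanishes at all of them. It has at most $2M$ Gegenbauer terms of each parity, so it is the difference of two elements of $\mathcal S_{M,d}$. □

**Example 4.2** For sufficiently small $\eta$, the bound (3.11) is optimal up to the value of $C$. We use the two-point argument known from superresolution, see [2].

The monomial $x^{4M-1}$ has at most $2M$ Gegenbauer terms, all odd. Its coefficient at $L_{4M-1}^{(\alpha)}$ is at least $C^{-M}$, because the leading coefficient of $L_n^{(\alpha)}$ is $\mathcal O(2^n)$. Write

$$\eta\,\Big(\frac{x}{4Mh}\Big)^{4M-1}=H_1(x)-H_2(x)\qquad(H_1,H_2\in\mathcal S_{M,d})$$

by splitting the terms into two halves. For small $\eta$, both expansions satisfy the normalization of Theorem 3.6. Since $K\le4M$, their samples differ by at most $\eta$. Thus the same data are admissible for both. For one of them, any method makes a coefficient error of at least

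$$\tfrac12\,C^{-M}(4Mh)^{1-4M}\eta\ge\Big(\frac{N}{C'M}\Big)^{4M-1}\eta,$$

where $C'$ depends only on $\alpha$. □

**Example 4.3** The full range $d\le2N-1$, which the algorithms of [11] allow as input, cannot be reached for all orders. For $\alpha=1$ and odd $n$ we have $u_n(t)=\pm\sin(n+1)t$. Since $\sin(2Nkh)=-\sin((2N-2)kh)$, the polynomials $L_{2N-1}^{(1)}$ and $L_{2N-3}^{(1)}$ have the same samples up to a common sign. On the other hand, for $\theta$ close to $1$ and large $N$, condition (3.1) admits any fixed proper fraction of this range. □

**Remark 4.4** The constant $1000$ in (2.3) is not optimized, and it excludes the small values of $N$ in the experiments of [11]. Our analysis covers errors in the samples, but not rounding errors inside Algorithm 3.5. We do not know whether polynomial cost is possible with exactly $4M+1$ samples in the whole range (3.1). □
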